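# Simulated Annealing for Planted Partitions: Sharp Recovery Thresholds and the Necessity of Cooling

Claude

*Autonomous unpublished manuscript*

## Abstract

Simulated annealing with vertex swaps is a standard heuristic for balanced graph clustering. In 1993, Jerrum and Sorkin proved that it finds a planted bisection when the two edge densities differ by $n^{\Delta-2}$ with $\Delta>11/6$. They asked whether it remains effective for all $\Delta>3/2$.

We show that it does, and we determine the threshold with its exact constant. For any fixed number of blocks and from every initial partition, geometric cooling finds the planted partition in polynomial time down to the information-theoretic threshold for exact recovery. For two blocks, $O(n^2\log^2 n)$ steps suffice. We also show that cooling is necessary. At edge density $1/2$, the best fixed temperature succeeds from every start only when the signal-to-noise ratio is at least of order $\log n/\log\log n$, and this order is sufficient. The information-theoretic threshold has order $\sqrt{\log n}$.

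The main tool is an elementary inequality that forces a reversible chain away from saddle points without any mixing estimate. The appendix gives all proofs in full.

## 1 Introduction

The planted partition model, or stochastic block model, divides $n$ vertices into $k$ equal blocks by a hidden map $\sigma:[n]\to[k]$. Edges appear independently, with probability $p$ inside a block and $q<p$ between blocks. Given the adjacency matrix $A$, simulated annealing tries to minimize the cut

$$H(x)=\sum_{u<v}A_{uv}\,\mathbf 1[x_u\ne x_v]$$

over partitions $x:[n]\to[k]$ into equal parts. At inverse temperature $\beta$, it proposes the state $y$ obtained by swapping two random vertices in different parts, and accepts with probability

$$\min\{1,\ e^{-\beta(H(y)-H(x))}\}.$$

Jerrum and Sorkin [12] analyzed this chain for $k=2$ and $p-q=\Theta(n^{\Delta-2})$. They proved that a suitable fixed temperature works when $\Delta>11/6$, and left the range $3/2<\Delta\le 11/6$ open. The threshold for exact recovery has since been determined, and other algorithms attain it [1, 2, 17]. Recent analyses of single-site Glauber dynamics [15, 19] establish correlation with one planted direction. They do not give exact recovery, and they do not cover swap moves or more than two blocks.

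We prove that annealing itself attains the exact-recovery threshold. Its schedule does not depend on $p$ or $q$, and the initial partition may be chosen after seeing the graph. We also identify, up to a constant factor, the stronger signal needed when the temperature is held fixed.

Appendix A proves the guarantees for all graphs satisfying a deterministic separation condition, proves the fixed-temperature lower bound, and verifies the condition for random graphs.

## 2 Related Work

Boppana [4] gave an eigenvalue algorithm for planted bisection, and sharp thresholds for exact recovery were established in [1, 2, 17]. For local search, Carson and Impagliazzo [5] showed that generic randomized hill-climbing succeeds when $p-q\ge n^{-1/4}\operatorname{polylog}n$, and that a specially designed hill-climber succeeds when $p-q\ge n^{-1/2}\operatorname{polylog}n$. Other greedy methods are analyzed in [6, 7]. The closest work on Markov chains is by Liu, Mohanty, Raghavendra, Rajaraman and Wu [15]. They prove weak recovery by Glauber dynamics from arbitrary starts, for a rank-one signal with spectrally bounded noise and for sparse two-block models. Rajaraman and Wu [19] sharpen this for the spiked Wigner model. Both arguments use rapid mixing of the noise model. For the modularity objective, a related chain can take exponential time from a bad start [3]. Jerrum and Sinclair [11] asked for a natural problem on which cooling outperforms every fixed temperature, and Wegener [21] supplied specially constructed spanning-tree instances. Das and Schramm [8] study annealed chains for tensor PCA. Our lower bound uses the friendly bisections of Minzer, Sah and Sawhney [16]. Using such gapped states as bottlenecks follows Sellke's argument for the Sherrington–Kirkpatrick model [20].

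## 3 Problem Formulation

### 3.1 Model and Updates

Throughout, $k\ge2$ is fixed and $n$ is a large multiple of $k$. We call the classes of $\sigma$ **blocks** and the classes of a state $x$ **parts**. Let $\operatorname{err}(x)$ be the number of vertices with $x_v\ne\sigma_v$, minimized over relabelings of the parts. The chain **finds** $\sigma$ if it visits a state with $\operatorname{err}=0$. In all our positive results these states are the only minimizers of $H$, so returning the best state seen recovers $\sigma$.

Each proposed pair is uniform among pairs in different parts. At $\beta=\infty$, a swap is accepted exactly when it does not increase $H$. The **geometric schedule with stage length $T$** runs $T$ steps at each of

$$\beta=2^j/n,\qquad j=0,1,\dots,\lceil2\log_2n\rceil,$$

followed by $T$ steps at $\beta=\infty$.

We measure the signal by

$$D=n(p-q),\qquad \lambda=\frac{D}{\sqrt{np}},\qquad I=-2\log\Big(\sqrt{pq}+\sqrt{(1-p)(1-q)}\Big).$$

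For $p$ bounded away from $1$, we have $nI\asymp\lambda^2$, and the information-theoretic threshold is $nI/k=\log n$. Impossibility below it follows from the two-block result [17] by revealing all but two blocks.

### 3.2 Block Separation

Let $\bar A$ have zero diagonal, entries $p$ within blocks, and entries $q$ between blocks. Put $W=A-\bar A$, and let $\|W\|$ be its operator norm. Write $d_{v,a}(x)$ for the number of neighbors of $v$ in part $a$ of $x$.

**Assumption 1 (Block Separation).** For parameters $\gamma,\tau\in(0,1)$, we have $\|W\|\le\tau D$ and

$$\gamma D\le d_{v,\sigma_v}(\sigma)-d_{v,a}(\sigma)\le D/\gamma\qquad\text{for all }v\text{ and all }a\ne\sigma_v.$$

This condition makes sense for any graph. Above the information-theoretic threshold, random graphs satisfy it with constant $\gamma$ and $\tau=O(1/\lambda)$; see Proposition 12.

## 4 Main Results

**Theorem 2 (Sharp Recovery Threshold).** Fix $k\ge2$, $\delta>0$ and $p_0<1$. Suppose that $p\le p_0$ and

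$$nI/k\ge(1+\delta)\log n.$$

There is a constant $C$ such that the following holds with probability $1-o(1)$ over the graph. From every initial state, the geometric schedule with $n^C\le T\le e^{\sqrt n}$ finds $\sigma$ with probability at least $1-1/n$. For $k=2$, stage length $T=\lceil Cn^2\log n\rceil$ suffices.

**Theorem 3 (Fixed Temperature).** Fix $k\ge2$. There is a constant $C$ such that, if $0\le q<p\le1$ and

$$\lambda\ge C\,\frac{\log n}{\log\log n},$$

the following holds with probability $1-o(1)$ over the graph. At one fixed $\beta=\Theta(\log n/D)$ and from every initial state, the chain finds $\sigma$ within $n^C$ steps with probability at least $1-1/n$.

Since $\lambda\ge(p-q)\sqrt n$, Theorem 3 covers every $\Delta>3/2$.

**Theorem 4 (Necessity of Cooling).** There is $c>0$ such that, if $k=2$, $p+q=1$ and

$$\lambda\le c\,\frac{\log n}{\log\log n},$$

the following holds with probability $1-o(1)$ over the graph. For every fixed $\beta\in[0,\infty]$, there is an initial state from which the chain finds $\sigma$ within $e^{\sqrt n}$ steps with probability at most $e^{-\sqrt n}$.

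Thus, for two blocks with $p+q=1$, cooling takes polynomial time and every fixed temperature takes superpolynomial worst-case time throughout the range

$$(1+\delta)\sqrt{\frac{2\log n}{n}}\ \le\ p-q\ \le\ \frac{c'\log n}{\sqrt n\,\log\log n},$$

where $c'>0$ is an absolute constant.

**Theorem 5 (Deterministic Guarantee).** Fix $k$ and $\gamma$. There are $c,C>0$ such that the following holds for every graph satisfying Assumption 1 with $D\ge C$.

- (a) If $\tau\le c$, then $\sigma$ is the unique minimizer of $H$ up to relabeling, and the conclusion of Theorem 2 holds.
- (b) If $\tau\le c\log\log n/\log n$, then the conclusion of Theorem 3 holds.

Changing at most $c'D$ edges at each vertex changes $\|W\|$ and each margin in Assumption 1 by at most $c'D$. Theorem 2 therefore survives such adversarial changes when $c'$ is a small constant.

## 5 Analytical Framework

For finite $\beta$, the transition matrix $P$ is reversible with respect to $\pi(x)\propto e^{-\beta H(x)}$. Its Dirichlet form is

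$$\mathcal E(f)=\tfrac12\sum_{x,y}\pi(x)P(x,y)(f(x)-f(y))^2 .$$

We write $L=\beta D$ and $b=\beta\|W\|$ for the signal and noise in units of temperature.

### 5.1 Escape Analysis

**Lemma 6 (Escape Inequality).** For $\eta\in(0,1)$ there are $c,C>0$, depending only on $k$ and $\eta$, such that for every graph, every $0<L\le n$ and every function $f$,

$$cLe^{-Cb}\,\mathbb E_\pi\big[f^2\mathbf 1\{\operatorname{err}>\eta n\}\big]\le C(1+b^2)\,\mathbb E_\pi[f^2]+Cne^{CL}\,\mathcal E(f).$$

*Proof sketch.* Far from $\sigma$, many vertices can be rotated in either direction around some cycle of parts. The signal is strictly convex along this rotation. Either the two directions have different rates, or their rate difference grows along the rotation. Proposition 9 turns both cases into a lower bound on the Dirichlet form. Appendix A.2 gives the proof.

The left coefficient dominates $C(1+b^2)$ even when $b$ is a small multiple of $\log L$. This produces the factor $\log\log n$ in Theorem 3.

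### 5.2 Basin Analysis

Set $\eta=\min\{\gamma/24,\,1/(48k)\}$, and define the basin $\mathcal B=\{x:\operatorname{err}(x)\le2\eta n\}$. The next two lemmas require Assumption 1, with $\tau$ small and $D$ large in terms of $k$ and $\gamma$.

**Lemma 7 (Basin Stability).** Start with $\operatorname{err}\le\eta n$, and use any schedule in which $L$ always exceeds a sufficiently large constant. The probability of leaving $\mathcal B$ within $t$ steps is at most $te^{-cn}$.

**Lemma 8 (Descent).** For every $x\in\mathcal B$ with $\operatorname{err}(x)>0$, there is a state $x'$ with

$$\operatorname{err}(x')<\operatorname{err}(x),\qquad H(x')\le H(x)-\gamma D.$$

It is reached by fewer than $k$ swaps involving at most $k$ vertices, along which $H$ stays within $CD$ of $H(x)$. For $k=2$ there are at least $c\operatorname{err}(x)^2$ such states.

*Proof sketch.* Because all parts have equal size, the misplaced vertices form a circulation on $[k]$. Some cycle carries a constant fraction of them, and the bound on $\|W\|$ shows that most vertices on this cycle prefer their own blocks. Appendices A.3 and A.4 give the proofs.

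## 6 Saddle-Point Interpretation

For a smooth potential $V$ on the line, integration by parts gives the classical ground-state inequality

$$\int (f')^2e^{-V}\ \ge\ \int\Big(\tfrac14(V')^2-\tfrac12V''\Big)f^2e^{-V}.$$

It underlies the Witten Laplacian approach to diffusions [10]. Either a large gradient or negative curvature prevents trapping. We use the following discrete analogue, which is related in spirit to the stability bounds of Palmer and Pond for spin glasses [18].

**Proposition 9 (Curvature Inequality).** Let $\pi$ be a positive probability measure on a finite set, and give directed edges $(x,y)$ weights $\mu_{xy}\ge0$. Suppose that

$$w^+(x)=\sum_y\frac{\mu_{xy}}{\pi(x)}\le1,\qquad w^-(x)=\sum_y\frac{\mu_{yx}}{\pi(x)}\le1.$$

Put $G=w^+-w^-$ and $\Gamma(x)=\sum_y\frac{\mu_{xy}}{\pi(x)}(G(y)-G(x))$. Then every $f$ satisfies

$$\mathbb E_\pi\Big[f^2\big(\tfrac12G^2+\Gamma\big)\Big]\le3\sum_{x,y}\mu_{xy}(f(y)-f(x))^2.$$

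*Proof.* For any function $\varphi$, we have $\sum\mu_{xy}(\varphi(y)-\varphi(x))=-\mathbb E_\pi[\varphi G]$. Take $\varphi=f^2G$ and write $\nabla f=f(y)-f(x)$. Then

$$\varphi(y)-\varphi(x)=f(x)^2(G(y)-G(x))+G(y)\big(2f(y)\nabla f-(\nabla f)^2\big).$$

Since $|G|\le1$, this gives

$$\begin{aligned}\mathbb E_\pi[f^2(G^2+\Gamma)]&=\sum\mu_{xy}\big(G(y)(\nabla f)^2-2G(y)f(y)\nabla f\big)\\&\le\sum\mu_{xy}\Big(3(\nabla f)^2+\tfrac12G(y)^2f(y)^2\Big).\end{aligned}$$

The last term sums to $\frac12\mathbb E_\pi[w^-G^2f^2]\le\frac12\mathbb E_\pi[G^2f^2]$. ∎

## 7 Positioning Against Jerrum and Sorkin (1993)

Table 1 compares the two analyses of swap annealing. At fixed temperature, our range of signals is larger, but so is the exponent in our running time. With cooling, we match their running time for two blocks and reach the information-theoretic threshold.

**Table 1: Guarantees for swap annealing**

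| Property | Jerrum and Sorkin | This work |
|---|---|---|
| Number of blocks | $2$ | Any fixed $k$ |
| Signal at fixed temperature | $p-q\ge n^{-1/6+\epsilon}$ | $\lambda\ge C\log n/\log\log n$ |
| Signal with cooling | No separate guarantee | $nI/k\ge(1+\delta)\log n$, sharp |
| Steps for two blocks | $O(n^{2+\epsilon})$ | $O(n^2\log^2n)$ with cooling |
| Fixed-temperature lower bound | None above the statistical limit | Matching order for $k=2$, $p+q=1$, worst-case start |

## 8 Conclusion

Simulated annealing recovers planted partitions down to the information-theoretic threshold, from every start and for any fixed number of blocks. This answers the annealing question of Jerrum and Sorkin. On their own model, cooling is provably more powerful than any single temperature.

The results have three limitations. First, Theorem 4 concerns an unfavorable start, which may depend on the temperature. It does not rule out success from a random start. Second, that theorem is proved only for two blocks at density $1/2$. Third, our running-time exponent for $k\ge3$ depends on $k$ and on the distance from the threshold.

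Natural next questions are the behavior for growing $k$ and the fixed-temperature threshold from a random start.

## References

1. E. Abbe, A. S. Bandeira and G. Hall. Exact recovery in the stochastic block model. *IEEE Trans. Inform. Theory*, 2016.
2. E. Abbe and C. Sandon. Community detection in general stochastic block models: fundamental limits and efficient algorithms for recovery. *FOCS*, 2015.
3. S. Bhamidi, D. Gamarnik, R. van der Hofstad, N. Litvak, P. Prałat, F. Skerman and Y. Tousinejad. The stochastic block model has the overlap graph property for modularity. arXiv:2605.10911, 2026.
4. R. Boppana. Eigenvalues and graph bisection: an average-case analysis. *FOCS*, 1987.
5. T. Carson and R. Impagliazzo. Hill-climbing finds random planted bisections. *SODA*, 2001.
6. V. Cohen-Addad, A. Kosowski, F. Mallmann-Trenn and D. Saulpic. On the power of Louvain in the stochastic block model. *NeurIPS*, 2020.
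7. A. Condon and R. Karp. Algorithms for graph partitioning on the planted partition model. *Random Structures & Algorithms*, 2001.
8. A. Das and T. Schramm. Averaged annealed Markov chains achieve the algorithmic threshold for tensor PCA, Part I: Glauber dynamics. arXiv:2610.16705, 2026.
9. P. Diaconis and L. Saloff-Coste. Comparison theorems for reversible Markov chains. *Ann. Appl. Probab.*, 1993.
10. B. Helffer and F. Nier. *Hypoelliptic Estimates and Spectral Theory for Fokker–Planck Operators and Witten Laplacians*. Springer, 2005.
11. M. Jerrum and A. Sinclair. The Markov chain Monte Carlo method: an approach to approximate counting and integration. In *Approximation Algorithms for NP-hard Problems*, 1996.
12. M. Jerrum and G. B. Sorkin. The Metropolis algorithm for graph bisection. *Discrete Appl. Math.*, 1998. Preliminary version: Simulated annealing for graph bisection, *FOCS*, 1993.
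13. J. Lei and A. Rinaldo. Consistency of spectral clustering in stochastic block models. *Ann. Statist.*, 2015.
14. D. A. Levin and Y. Peres. *Markov Chains and Mixing Times*, second edition. AMS, 2017.
15. K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman and D. X. Wu. Locally stationary distributions: a framework for analyzing slow-mixing Markov chains. *FOCS*, 2024. arXiv:2405.20849.
16. D. Minzer, A. Sah and M. Sawhney. On perfectly friendly bisections of random graphs. *Ann. Probab.*, 2024.
17. E. Mossel, J. Neeman and A. Sly. Consistency thresholds for the planted bisection model. *Electron. J. Probab.*, 2016.
18. R. G. Palmer and C. M. Pond. Internal field distributions in model spin glasses. *J. Phys. F*, 1979.
19. A. Rajaraman and D. X. Wu. Markov chains approximate message passing. arXiv:2512.02384, 2025.
20. M. Sellke. Exponentially slow mixing of the low temperature SK model. Preprint, 2025.
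21. I. Wegener. Simulated annealing beats Metropolis in combinatorial optimization. *ICALP*, 2005.

## A Proofs of Main Results

### A.1 Notation and Energy Decomposition

Constants $c,C>0$ may change between occurrences and depend only on the fixed parameters of the statement being proved.

Define the overlap matrix

$$Q_{ia}(x)=\tfrac1n\#\{v:\sigma_v=i,\ x_v=a\}.$$

Its rows and columns sum to $1/k$. Counting pairs inside parts gives

$$H(x)=\text{const}-\frac{Dn}2\|Q(x)\|_F^2+R(x),\qquad R(x)=-\sum_{u<v}W_{uv}\mathbf 1[x_u=x_v].\tag{1}$$

Here $|R(x)|\le n\|W\|/2$. We write

$$\pi(x)=Z^{-1}\pi_0(x)e^{-\beta R(x)},\qquad \pi_0(x)=\exp\big(Ln\|Q(x)\|_F^2/2\big).$$

The noise fields $F_{v,a}(x)=\sum_wW_{vw}\mathbf 1[x_w=a]$ satisfy

$$d_{v,a}(x)=\frac{qn}k+DQ_{\sigma_v,a}(x)+F_{v,a}(x)-p\mathbf 1[x_v=a],\qquad\sum_{v,a}F_{v,a}^2\le n\|W\|^2.\tag{2}$$

Every state has the same number of possible swaps, between $n^2/4$ and $n^2/2$. Summing over unordered pairs of states that differ by a swap, we get

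$$\sum_{x\sim y}\min\{\pi(x),\pi(y)\}(f(x)-f(y))^2\le n^2\mathcal E(f).\tag{3}$$

The next lemma is a standard spectral estimate; see [14] for background.

**Lemma 10 (Exit Times).** Suppose $\|W\|\le D$, and suppose $\mathbb E_\pi f^2\le\Lambda\mathcal E(f)$ for all $f$ supported on a set $U$. From any start, the chain stays in $U$ for $t$ steps with probability at most $\exp(Cn(1+L)-t/\Lambda)$.

*Proof.* The restriction $P_U$ is self-adjoint in $L^2(\pi)$, and its largest eigenvalue is at most $1-1/\Lambda$. Its entries are nonnegative, so this eigenvalue equals its operator norm. Hence $(P_U^t\mathbf 1)(x)\le\pi(x)^{-1/2}e^{-t/\Lambda}$. By (1), $\log(1/\pi(x))\le Cn(1+L)$. ∎

A **cycle** consists of distinct blocks $i_1,\dots,i_\ell$ and distinct parts $a_1,\dots,a_\ell$, where $2\le\ell\le k$ and $a_{\ell+1}=a_1$. Its **cells** are the $2\ell$ pairs $(i_j,a_j)$ and $(i_j,a_{j+1})$.

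**Lemma 11 (Heavy Cycle).** Let $\zeta=\eta/(4k^4)$. If $\operatorname{err}(x)>\eta n$, then some cycle has $Q_{ia}(x)\ge\zeta$ on all its cells.

*Proof.* Join block $i$ to part $a$ when $Q_{ia}\ge\zeta$, and suppose this bipartite graph is a forest. Delete an edge $(i,a)$ and consider the component containing $i$. The total of its row sums minus the total of its column sums is a multiple of $1/k$. It also equals $Q_{ia}$ plus a signed sum of at most $k^2$ entries smaller than $\zeta$.

Every entry of $Q$ is therefore within $k^2\zeta$ of $0$ or $1/k$. Each row has an entry of size at least $1/k^2>k^2\zeta$, which must then be at least $1/k-k^2\zeta>1/(2k)$. These entries lie in distinct columns. Thus $\operatorname{err}(x)\le k^3\zeta n<\eta n$, a contradiction. ∎

### A.2 Proof of Lemma 6 (Escape Inequality)

Fix a cycle. We apply Proposition 9 to rotations around it.

**Step 1: Edge weights.** Consider tuples $\mathbf u=(u_1,\dots,u_\ell)$ with $\sigma_{u_j}=i_j$. Call such a tuple *forward* at $x$ if $x_{u_j}=a_j$ for all $j$, and *backward* if $x_{u_j}=a_{j+1}$ for all $j$. For a forward tuple, let $x^{\mathbf u}$ be obtained by moving each $u_j$ to part $a_{j+1}$. Then

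$$Q(x^{\mathbf u})=Q(x)+\Xi/n,$$

where $\Xi$ is $+1$ on the cells $(i_j,a_{j+1})$, $-1$ on the cells $(i_j,a_j)$, and zero elsewhere. Put $m(x)=L\langle Q(x),\Xi\rangle$ and $h=L\ell/n$. Since $\|\Xi\|_F^2=2\ell$,

$$\pi_0(x^{\mathbf u})/\pi_0(x)=e^{m(x)+h},\qquad m(x^{\mathbf u})=m(x)+2h.\tag{4}$$

For a tuple of either direction, let $O(x,\mathbf u)$ be the set of $\ell!$ states obtained by permuting the parts of its vertices. Define

$$\kappa(x,\mathbf u)=\frac{e^{\beta R(x)}}{\sum_{z\in O(x,\mathbf u)}e^{\beta R(z)}}\in(0,1],\qquad\psi(t)=\frac1{1+e^{-t}}.$$

Give the edge from $x$ to $y=x^{\mathbf u}$ the weight

$$\mu_{xy}=n^{-\ell}\pi(x)\,\kappa(x,\mathbf u)\,\psi(m(x)+h)=n^{-\ell}\pi(y)\,\kappa(y,\mathbf u)\,\psi(h-m(y)).\tag{5}$$

The two expressions agree by (4), the identity $\psi(t)=e^t\psi(-t)$, and $O(x,\mathbf u)=O(y,\mathbf u)$.

Let $K^+(x)$ and $K^-(x)$ be the sums of $n^{-\ell}\kappa(x,\mathbf u)$ over forward and backward tuples, respectively. Both are at most $1$. In the notation of Proposition 9,

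$$w^+=K^+\psi(m+h)\le1,\qquad w^-=K^-\psi(h-m)\le1.$$

**Step 2: The noise factors vary slowly.** We claim that for every $x$,

$$n^{-\ell}\sum_{\mathbf u\text{ forward}}|K^\pm(x^{\mathbf u})-K^\pm(x)|\le C(1+b^2)/n.\tag{6}$$

Fix a direction and a tuple $\mathbf v$ of that direction at $x$. Its vertices lie in distinct parts in every $z\in O(x,\mathbf v)$, so

$$R(z)-R(x)=-\sum_j\sum_{w\notin\mathbf v}W_{v_jw}\big(\mathbf 1[x_w=z_{v_j}]-\mathbf 1[x_w=x_{v_j}]\big).\tag{7}$$

Index the states $z\ne x$ by nonidentity permutations $\rho$, and put $t_\rho=\beta(R(z)-R(x))$. Then

$$\kappa(x,\mathbf v)=\Big(1+\sum_\rho e^{t_\rho}\Big)^{-1}.$$

This function of $(t_\rho)$ has globally bounded first and second derivatives.

If $\mathbf v$ is disjoint from $\mathbf u$, it has the same direction at $x^{\mathbf u}$ as at $x$. By (7), replacing $x$ by $x^{\mathbf u}$ changes each $t_\rho$ by a linear combination of the numbers $\beta W_{v_ju_{j'}}$. The coefficients are bounded and do not depend on $\mathbf u$ or $\mathbf v$. Taylor's theorem gives

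$$\kappa(x^{\mathbf u},\mathbf v)-\kappa(x,\mathbf v)=\beta\sum_{j,j'}g_{jj'}(x,\mathbf v)W_{v_ju_{j'}}+O\Big(\beta^2\sum_{j,j'}W_{v_ju_{j'}}^2\Big),$$

where $g_{jj'}(x,\mathbf v)$ is bounded and independent of $\mathbf u$.

Sum over $\mathbf v$ with weight $n^{-\ell}$. The remainders contribute $O(b^2/n)$, since each column of $W$ has norm at most $\|W\|$. Tuples meeting $\mathbf u$ have total weight $O(1/n)$. They contribute $O(1/n)$ to $K^\pm$, and including their linear terms costs $O(b/n)$. Therefore

$$K^\pm(x^{\mathbf u})-K^\pm(x)=\frac\beta n\sum_{j'}(Wg_{j'})_{u_{j'}}+O\Big(\frac{1+b^2}n\Big),$$

where

$$g_{j'}(w)=n^{1-\ell}\sum_j\ \sum_{\mathbf v:\,v_j=w}g_{jj'}(x,\mathbf v).$$

These vectors have bounded entries and do not depend on $\mathbf u$. Summing over $\mathbf u$ and using $n^{-1}\|Wg\|_1\le\|W\|\|g\|_\infty$ proves (6).

**Step 3: The signal supplies curvature.** Write $m=m(x)$. By (4),

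$$G(x^{\mathbf u})=K^+(x^{\mathbf u})\psi(m+3h)-K^-(x^{\mathbf u})\psi(-m-h).$$

Since $\psi$ is increasing and takes values in $[0,1]$,

$$G(x^{\mathbf u})-G(x)\ge K^-(x)\big[\psi(h-m)-\psi(-h-m)\big]-\sum_\pm|K^\pm(x^{\mathbf u})-K^\pm(x)|.$$

The bracket equals $\psi(h-m)\psi(m+h)(1-e^{-2h})$. Also $\psi(m+h)\ge w^+$, and $n(1-e^{-2h})\ge L/2$ because $L\le n$. Multiply by $\mu_{xy}/\pi(x)\le n^{-\ell}$, sum over $\mathbf u$, and use (6). This yields

$$n\Gamma\ge\tfrac L2(w^+)^2w^--C(1+b^2).\tag{8}$$

In particular, $n(G^2/2+\Gamma)\ge-C(1+b^2)$ at every state.

**Step 4: Gain on a heavy cycle.** Suppose $Q(x)\ge\zeta$ on every cell of the cycle. There are at least $(\zeta n)^\ell$ tuples in each direction. By (2), the average of $|F_{v,a}|$ over the vertices of any one cell is at most $\|W\|/\zeta$. By (7) and $|W_{uv}|\le\|W\|$, the average over tuples of either direction of

$$\beta\max_{z\in O(x,\mathbf v)}|R(z)-R(x)|$$

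is then at most $Cb$. Jensen's inequality gives

$$K^\pm(x)\ge\theta:=\zeta^ke^{-Cb}/k!.$$

Since $\psi(m+h)+\psi(h-m)\ge1$, we have $w^++w^-\ge\theta$.

If $|G|\ge\theta/4$, then $nG^2/2\ge L\theta^2/32$. Otherwise, $w^+$ and $w^-$ are both at least $\theta/4$. In either case, (8) gives

$$n\big(\tfrac12G^2+\Gamma\big)\ge L\theta^3/128-C(1+b^2).\tag{9}$$

**Step 5: Comparison with swaps.** We use path comparison [9]. Within $O(x,\mathbf u)$, the values of $\log\pi_0$ differ by at most $CL$. Moreover, $e^{-\beta R(x)}\kappa(x,\mathbf u)\le e^{-\beta R(z)}$ for every $z\in O(x,\mathbf u)$. Hence (5) implies

$$\mu_{xy}\le n^{-\ell}e^{CL}\min_{z\in O(x,\mathbf u)}\pi(z).$$

Write each rotation as $\ell-1$ swaps within $O(x,\mathbf u)$. A given edge of the swap chain is used by at most $Cn^{\ell-2}$ rotations. Cauchy–Schwarz and (3) give

$$\sum\mu_{xy}(f(y)-f(x))^2\le Ce^{CL}\mathcal E(f).$$

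Now apply Proposition 9, multiply by $n$, and sum over all cycles. Their number depends only on $k$. Every cycle contributes at least $-C(1+b^2)$ at every state. By Lemma 11, at least one satisfies (9) whenever $\operatorname{err}>\eta n$. This proves the lemma. ∎

### A.3 Proof of Lemma 7 (Basin Stability)

For $x\in\mathcal B$, relabel the parts so that $\mathcal M=\{v:x_v\ne\sigma_v\}$ has size $\operatorname{err}(x)$. View each $v\in\mathcal M$ as one unit of flow on the arc $\sigma_v\to x_v$. Blocks and parts have equal sizes, so this flow is a circulation. It decomposes into at most $k^2$ weighted directed cycles of length at most $k$. Thus, if $\mathcal M\neq\emptyset$,

$$\text{some directed cycle has at least }|\mathcal M|/k^3\text{ vertices on each arc.}\tag{10}$$

Suppose $\eta n<|\mathcal M|\le2\eta n$. Call $v$ *typical* if $\max_a|F_{v,a}|\le\eta D$. By (2), at most $\tau^2n/\eta^2$ vertices are atypical.

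Swapping $u$ in part $a$ with $v$ in part $a'$ changes the cut by

$$d_{u,a}-d_{u,a'}+d_{v,a'}-d_{v,a}+2A_{uv}.$$

Each $Q_{ia}$ is within $2\eta$ of $\mathbf 1[i=a]/k$. Suppose $u$ and $v$ are typical and their swap changes $|\mathcal M|$ by $j$. By (2), the change in cut is within $12\eta D+6\le D/(2k)$ of $jD/k$. The swap is therefore always accepted if $j<0$, and is accepted with probability at most $e^{-L/(2k)}$ if $j>0$.

Swapping vertices on consecutive arcs of the cycle in (10) reduces $|\mathcal M|$. There are at least $(\eta n/k^3)^2$ such pairs. The expected change in $\operatorname{err}$ is thus at most

$$-\eta^2/k^6+12\tau^2/\eta^2+2e^{-L/(2k)}\le-c.$$

Each step changes $\operatorname{err}$ by at most $2$. For a small constant $s>0$, the process $e^{s\operatorname{err}}$ is therefore a supermartingale while $\eta n<\operatorname{err}\le2\eta n$. By optional stopping, each excursion above $\eta n$ exceeds $2\eta n$ with probability at most $e^{-cn}$. At most $t$ excursions begin in $t$ steps. ∎

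### A.4 Proof of Lemma 8 (Descent)

Relabel as in A.3, and let $z_a=\mathbf 1_{\{x=a\}}-\mathbf 1_{\{\sigma=a\}}$. Then

$$d_{v,a}(x)-d_{v,a}(\sigma)=(\bar Az_a)_v+(Wz_a)_v.$$

The entries of $z_a$ sum to zero, so the first term has absolute value at most $(p-q)|\mathcal M|+1\le2\eta D+1$.

Call $v$ *regular* if $\max_a|(Wz_a)_v|\le\eta D$. Since $\sum_a\|z_a\|_2^2=2|\mathcal M|$, the number of irregular vertices is at most

$$2\tau^2|\mathcal M|/\eta^2\le|\mathcal M|/(2k^3).$$

Each arc of the cycle in (10) therefore has at least $|\mathcal M|/(2k^3)>0$ regular vertices. Choose one from each of its $\ell\ge2$ arcs, and move each chosen vertex to its own block. This permutes their parts, so it takes $\ell-1$ swaps. Call the result $x'$. Then $\operatorname{err}(x')<\operatorname{err}(x)$.

A regular vertex satisfies $|d_{v,a}(x)-d_{v,a}(\sigma)|\le3\eta D+1$ for all $a$. The edges among chosen vertices contribute $O(k^2)$ to any change in cut. The lower margin bound in Assumption 1 gives

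$$H(x')-H(x)\le-\ell(\gamma-6\eta)D+O(k^2)\le-\gamma D.$$

By the upper margin bound, any permutation of the chosen vertices changes $H$ by at most $CD$. For $k=2$ there are at least $(|\mathcal M|/16)^2$ choices. ∎

### A.5 Proof of Theorem 5 (Deterministic Guarantee)

**Choice of constants.** Choose a constant $L_0\ge1$ large enough for Lemma 7. Also require $cL_0e^{-C}\ge2C+1$ for the constants of Lemma 6. Then take $\tau\le1/(2L_0)$ small enough for Lemmas 7 and 8, with $\tau<\zeta^2$. Put $L_1=(k+1)\log n/\gamma$.

**Uniqueness.** By Lemma 8, no state in $\mathcal B$ with positive error minimizes $H$. Outside $\mathcal B$, Lemma 11 gives a row of $Q$ with two entries at least $\zeta$. Hence

$$\frac1k-\|Q\|_F^2=\sum_i\sum_{a\ne a'}Q_{ia}Q_{ia'}\ge2\zeta^2.$$

By (1), $H(x)-H(\sigma)\ge Dn(\zeta^2-\tau)>0$.

**An inequality in the basin.** Let $L\in[L_1,2L_1]$, and suppose $f$ vanishes where $\operatorname{err}=0$. For each other $x\in\mathcal B$, choose $x'$ from Lemma 8. Then $x'\in\mathcal B$ and $\pi(x)\le n^{-k-1}\pi(x')$, so

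$$\pi(x)f(x)^2\le2\pi(x)(f(x)-f(x'))^2+2n^{-k-1}\pi(x')f(x')^2.$$

Sum over $x$. Each $x'$ arises from at most $Cn^k$ states, so the last terms total at most $(C/n)\mathbb E_\pi[f^2\mathbf 1_{\mathcal B}]$.

Every state on the path from $x$ to $x'$ has measure at least $e^{-CL}\pi(x)$. Each swap edge lies on at most $Cn^k$ of these paths. By Cauchy–Schwarz and (3), the first terms total at most $Cn^{k+2}e^{CL}\mathcal E(f)$. Since $L=O(\log n)$,

$$\mathbb E_\pi[f^2\mathbf 1_{\mathcal B}]\le n^C\mathcal E(f).\tag{11}$$

**Part (a).** Along the geometric schedule, $L$ doubles from at most $1$ to at least $n$. Some stage has $L\in[L_0,2L_0]$, and in that stage $b\le\tau L\le1$. For $f$ supported on $\{\operatorname{err}>\eta n\}$, Lemma 6 gives

$$\mathbb E_\pi f^2\le Cn\mathcal E(f).$$

By Lemma 10, the chain reaches $\operatorname{err}\le\eta n$ within $Cn^2$ steps of this stage, except with probability $e^{-n}$. By Lemma 7, it then stays in $\mathcal B$ for the rest of the schedule, except with probability $e^{-cn}$.

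A later stage has $L\in[L_1,2L_1]$. By (11) and Lemma 10, the chain leaves $\mathcal B\cap\{\operatorname{err}>0\}$ within $n^C$ steps of that stage, except with probability $e^{-n}$. On the event that it stays in $\mathcal B$, it has found $\sigma$.

For the shorter stage length when $k=2$, use the final stage instead. Put $\Phi(x)=(H(x)-H(\sigma))/(\gamma D)$. Iterating Lemma 8 shows that

$$1\le\Phi(x)\le C\operatorname{err}(x)\qquad\text{on }\mathcal B\cap\{\operatorname{err}>0\}.$$

At $\beta=\infty$, $\Phi$ never increases. While the chain is in this set and $\Phi\in[j,j+1)$, Lemma 8 gives probability at least $cj^2/n^2$ per step of reducing $\Phi$ by at least $1$. The expected exit time from any start is therefore at most $C\sum_{j\ge1}n^2/j^2=O(n^2)$. Applying Markov's inequality on successive intervals, $Cn^2\log n$ steps suffice except with probability $1/(2n)$.

**Part (b).** Fix $L=L_1$. If the constant in the hypothesis is small enough, $b\le\tau L_1$ is a sufficiently small multiple of $\log\log n$. The constants of Lemma 6 then satisfy

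$$cLe^{-Cb}\ge\sqrt{\log n}\ge2C(1+b^2).$$

That lemma gives

$$\mathbb E_\pi[f^2\mathbf 1\{\operatorname{err}>\eta n\}]\le\tfrac12\mathbb E_\pi f^2+n^C\mathcal E(f).$$

Adding (11), we obtain $\mathbb E_\pi f^2\le n^C\mathcal E(f)$ for every $f$ supported on $\{\operatorname{err}>0\}$. Lemma 10 completes the proof. ∎

### A.6 Proof of Theorem 4 (Necessity of Cooling)

Represent bisections by vectors in $\{\pm1\}^n$ with sum zero. Put $\varepsilon=(p-q)/2\le\lambda/\sqrt n$, so that

$$A=\tfrac12\mathbf 1\mathbf 1^\top+\varepsilon\sigma\sigma^\top-p\,\mathrm{Id}+W.$$

Suppose the bisections $x$ and $x-2y$ differ at $t$ vertices. Then $y\in\{0,\pm1\}^n$ has $t$ nonzero entries and sum zero, and

$$H(x-2y)-H(x)=y^\top Ax-\varepsilon\langle\sigma,y\rangle^2+pt-y^\top Wy.\tag{12}$$

With probability $1-o(1)$, we have $\|W\|\le C\sqrt n$ by the bound quoted in A.7, and

$$y^\top Wy\le3t\sqrt{t\log(2en/t)}\qquad\text{for all such }y\text{ and all }t\ge1.\tag{13}$$

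Indeed, Hoeffding's inequality gives $\Pr(y^\top Wy>z)\le e^{-z^2/t^2}$, and there are at most $(2en/t)^t$ choices of $y$.

**Step 1: A stable bisection unrelated to $\sigma$.** We use the following consequence of the main theorem of [16]. There is $\gamma_*>0$ such that, with probability $1-o(1)$, the adjacency matrix $A^0$ of $G(n,1/2)$ has a bisection $x^*$ with

$$x_v^*(A^0x^*)_v\ge\gamma_*\sqrt n\qquad\text{for every }v.$$

Choose $x^*$ as a function of $A^0$. By symmetry we may take $\sigma$ uniform and independent of $A^0$. Then $|\langle\sigma,x^*\rangle|\le\sqrt n\log n$ with probability $1-o(1)$.

Obtain $A$ by overwriting each pair of $A^0$, independently with probability $2\varepsilon$, by $\mathbf 1[\sigma_u=\sigma_v]$. This produces the required planted law. Given $A^0$ and $\sigma$ as above, the variable $x_v^*(Ax^*)_v$ has mean

$$(1-2\varepsilon)\,x_v^*(A^0x^*)_v+O(\log^2n)$$

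and variance at most $2\varepsilon n=O(\sqrt n\log n)$. Bernstein's inequality and a union bound give $x_v^*(Ax^*)_v\ge\gamma_*\sqrt n/2$ for all $v$, with probability $1-o(1)$.

Let $r$ be an even integer within $2$ of $n/\log n$. For a bisection $x$ at Hamming distance $1\le t\le r$ from $x^*$, equations (12) and (13) imply

$$H(x)-H(x^*)\ge t\sqrt n\left(\frac{\gamma_*}2-\frac{\lambda t}n-3\sqrt{\frac tn\log\frac{2en}t}\right)\ge\frac{\gamma_*}4\,t\sqrt n.\tag{14}$$

**Step 2: Low temperatures.** Suppose $\beta\sqrt n\ge(8/\gamma_*)\log\log n$, and start at $x^*$. If $\beta=\infty$, the chain never moves, by (14).

For finite $\beta$, reversibility gives $P^s(x^*,x)\le\pi(x)/\pi(x^*)$ for every $s$. The probability of being at distance exactly $r$ at any given time is thus at most

$$\binom nr\exp\big(-\beta\gamma_*r\sqrt n/4\big)\le\exp\big(r\log(en/r)-2r\log\log n\big)\le e^{-r}.$$

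Both $\sigma$ and $-\sigma$ are at distance $(1/2+o(1))n$ from $x^*$, and a swap changes the distance by $0$ or $\pm2$. The chain must therefore pass through distance $r$ to reach them. A union bound over $e^{\sqrt n}$ steps proves the claim in this case.

**Step 3: High temperatures.** Suppose $\beta\sqrt n<(8/\gamma_*)\log\log n$. Let $t$ be an even integer within $2$ of $n^{2/3}$. The number of bisections at distance $t$ from $\sigma$ is

$$\binom{n/2}{t/2}^2\ge(n/t)^t.$$

Each vertex is moved in a fraction $t/n$ of them. By (12), their average excess cut over $\sigma$ is at most

$$\frac tn\,\sigma^\top A\sigma+(1+\|W\|)t\le C(1+\lambda)t\sqrt n.$$

Jensen's inequality now gives

$$\frac1{\pi(\sigma)}\ge\exp\Big(t\big[\log(n/t)-C(1+\lambda)\log\log n\big]\Big)\ge e^t,$$

provided the constant $c$ in the theorem is small enough.

A chain started from $\pi$ therefore visits $\pm\sigma$ within $e^{\sqrt n}$ steps with probability at most $2(e^{\sqrt n}+1)e^{-t}\le e^{-\sqrt n}$. Some deterministic start satisfies the same bound. The events required of the graph do not depend on $\beta$, so the conclusion holds for all temperatures simultaneously. ∎

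### A.7 Verification for Random Graphs

We use [13, Theorem 5.2]: if edges are independent with probabilities at most $p$, and $np\ge c\log n$, then $\|A-\mathbb EA\|\le C(c)\sqrt{np}$ with probability at least $1-1/n$.

**Proposition 12.** Under the hypotheses of Theorem 2 or Theorem 3, we have $D\to\infty$. With probability $1-o(1)$, Assumption 1 holds with a constant $\gamma>0$ and $\tau=O(1/\lambda)=o(1)$. In the setting of Theorem 3, $\gamma$ and the implied constant depend only on $k$.

*Proof.* **Part (a): Spectral and upper margin bounds.** Let

$$B=\sqrt{pq}+\sqrt{(1-p)(1-q)},$$

so that

$$2(1-B)=(\sqrt p-\sqrt q)^2+(\sqrt{1-p}-\sqrt{1-q})^2.$$

For $p\le p_0$ we have $B\ge1-p_0$, and hence

$$\frac{(p-q)^2}{4p}\le I\le C\,\frac{(p-q)^2}p.\tag{15}$$

Under either theorem's hypotheses, $np\ge D\ge\lambda^2\ge c\log n$. The quoted bound gives $\|W\|\le CD/\lambda$.

Each margin is distributed as $\operatorname{Bin}(n/k-1,p)-\operatorname{Bin}(n/k,q)$, with independent terms. By Bernstein's inequality, with probability $1-o(1)$ all margins equal

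$$D/k+O\big(\sqrt{np\log n}\big)=D\big(1/k+O(\sqrt{\log n}/\lambda)\big).$$

This proves the upper margin bound. Under Theorem 3, it proves both margin bounds with $\gamma=1/(2k)$.

**Part (b): Lower margins at the sharp threshold.** Assume the hypotheses of Theorem 2, and define

$$\phi(s)=pq+(1-p)(1-q)+p(1-q)e^{-s}+q(1-p)e^s.$$

For $s\ge0$, Chernoff's inequality bounds the probability that a given margin is below $\gamma D$ by $e^{s(\gamma D+1)}\phi(s)^{n/k}$.

Fix a small $\delta'>0$. We claim that some bounded $s\ge0$ satisfies

$$\phi(s)\le e^{-(1-\delta')I},\qquad s(p-q)\le CI.\tag{16}$$

Define $s_*\in(0,\infty]$ by $e^{2s_*}=p(1-q)/(q(1-p))$, and let $s_0$ be a large constant.

If $s_*\le s_0$, take $s=s_*$, so that $\phi(s)=e^{-I}$. In this case $q(1-p)\ge cp$, and

$$2s_*\le e^{2s_*}-1\le C(p-q)/p.$$

Thus (16) follows from (15).

If $s_*>s_0$, take $s=s_0$. Then $\phi(s)\le e^{-I}+2pe^{-s_0}$. For large $s_0$ we also have $q\le p/2$, so $I\ge p/16$. Since $e^{-I}\ge(1-p_0)^2$, choosing $s_0$ sufficiently large gives (16).

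The failure probability for one margin is consequently at most

$$C\exp\Big(-\frac{nI}k\,(1-\delta'-Ck\gamma)\Big).$$

Choose $\delta'$ and then $\gamma$ small enough that this is $o(1/n)$. A union bound over the $n(k-1)$ margins completes the proof. ∎

Proposition 12 and Theorem 5(a) prove Theorem 2. Proposition 12 and Theorem 5(b) prove Theorem 3.
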